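# Target Propagation Learns Input-Driven Networks of Any Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Target propagation (TP) was proposed as a way to assign credit where gradients fail, but existing theory describes it only as a local optimization method. We prove that propagating targets can be exponentially more powerful than propagating gradients. We consider networks $h_i=\tanh(W_ih_{i-1}+U_ix_i)$ with Gaussian inputs, of which only the last layer is observed. Recurrent networks are the case of tied weights. We give a TP algorithm that recovers all weights of every well-conditioned, unsaturated network to accuracy $\delta$, in time polynomial in the width, the depth and $\log(1/\delta)$. The weights are real numbers and need not be random, generic or contractive. The main obstacle is that target errors grow exponentially with depth. We turn this growth into a measuring device: deep targets reveal exponentially small errors in the weights above them. For random networks in the chaotic phase, we prove that backpropagation and Gauss-Newton targets need exponentially many steps or exponentially precise gradients, whatever the student architecture. Our algorithm requires noiseless labels, and one of its steps is not local.

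## 1 Introduction

Backpropagation (BP) assigns credit through derivatives, which vanish or explode when many nonlinear layers are composed (Bengio et al., 1994). *Target propagation* (TP) instead sends desired activations down the network through learned inverses (LeCun, 1986; Bengio, 2014; Lee et al., 2015; Manchev and Spratling, 2020). Besides its biological appeal, TP was motivated by the hope that targets stay informative where derivatives do not.

Theory has not yet confirmed this hope. Meulemans et al. (2020) showed that infinitesimal targets are Gauss-Newton (GN) steps for the activations. They left open whether such targets can outperform gradients, and whether convergence can be proved for nonlinear networks. Later work refined the link to GN (Bengio, 2020; Castiglione et al., 2026), bounded the distance between TP and BP updates (Roulet and Harchaoui, 2021), or trained TP to imitate BP (Ernoult et al., 2022). None of these results shows that TP learns a network that BP cannot.

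Few algorithms of any kind provably learn deep nonlinear networks. Known results cover sparse random networks (Arora et al., 2014), random networks of constant depth at constant accuracy (Daniely et al., 2023), and special hierarchical models (Allen-Zhu and Li, 2023; Daniely, 2026; Ren et al., 2026). Others take time exponential in the network size (Chen et al., 2021) or observe every hidden state (Oymak, 2019). We know of no published polynomial-time algorithm that recovers the real weights of a tanh network of unbounded depth from Gaussian inputs and final outputs.

In this paper, we (i) give such an algorithm, based on TP, for networks that receive an input at every layer. To control error growth, we (ii) prove that errors in different feedback weights rarely cancel in the targets, and (iii) construct a signal that measures the error of a target without knowledge of the true activation. Finally, we (iv) prove an exponential lower bound for BP and GN targets on a standard random instance of the same problem.

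## 2 Background and Notation

**The learning problem.** The teacher has width $n$, depth $L$ and unknown $n\times n$ weight matrices:

$$a_1=U_1x_1,\qquad a_i=W_ih_{i-1}+U_ix_i\quad(2\le i\le L),\qquad h_i=\tanh(a_i). \tag{1}$$

The inputs $x_i\sim\mathcal N(0,I)$ are independent. An example consists of $x=(x_1,\dots,x_L)$ and the label $y=h_L$. Permuting the neurons of a hidden layer or flipping their signs does not change the function, so recovery is always meant up to these symmetries.

We regard $h_0:=x_1$ as layer $0$. A neuron is a pair $u=(i,j)$, and $u<v$ means that $u$ lies in a lower layer than $v$. Layers $0,\dots,L-1$ contain $p=nL$ neurons. Absolute values and inequalities of vectors and matrices are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm.

**Target propagation.** The output target is the label itself. Feedback weights $Q_i$ propagate it downwards:

$$\hat h_L=y,\qquad \hat h_i=Q_i\hat z_i,\qquad \hat z_i=(\operatorname{artanh}\hat h_{i+1},\,x_{i+1})\ \ (i\ge1),\qquad \hat z_0=\operatorname{artanh}\hat h_1 . \tag{2}$$

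The ideal weights are $Q_i^*=(W_{i+1}^{-1},\,-W_{i+1}^{-1}U_{i+1})$ and $Q^*_0=U_1^{-1}$. They give $\hat h_i=h_i$, and we then write $z_i$ for $\hat z_i$. Unlike Lee et al. (2015), we train the feedback path on the targets themselves and obtain the forward weights by inverting it.

For a neuron $v$ in layer $i$, let $q_v$ be its row of $Q_i$, and put $\hat z_v=\hat z_i$. Let $\hat J(u,v)=\partial\hat h_u/\partial\hat h_v$. This is a block triangular matrix, equal to the identity within each layer. We write $J$ for its value at $Q^*$.

**Constants.** Positive constants $c,C$ depend only on the bound $B$ of Condition 1 below. With $\kappa$ from that condition and $\delta\in(0,1)$ the desired accuracy, put

$$P=100\,nL\kappa\log(e/\delta),\qquad \eta=P^{-C_1},\qquad K=(P/\eta)^{C_2},\qquad \varepsilon=(\eta/P)^{C_3}.$$

We write $\mathrm{poly}$ for a quantity at most $(P\log(1/\eta))^C$. We write $X\lesssim Y$ or $X=O^*(Y)$ if $|X|\le(P/\eta)^CY$.

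The exponents are chosen in the following order. First, $C_2$ is fixed in section 3.5. Next, $C_3$ is taken so large that each of the finitely many factors hidden by $\lesssim$ is at most $\varepsilon^{-0.1}$. Last, $C_1$ is taken so large that each occurring term $\mathrm{poly}\cdot\eta^{1/8}$ is small.

## 3 Theoretical Results

We state the main theorem, develop its three ingredients and the algorithm, and then turn to the lower bound. Full proofs are in the supplementary material (SM).

### 3.1 TP recovers every well-conditioned network

**Condition 1 (Well-conditioned, unsaturated networks).** For known $B,\kappa\ge2$, every layer $i$ and every neuron $v$ of the teacher satisfy

$$\|W_i\|,\ \|U_i\|,\ \|U_i^{-1}\|\le B,\qquad \|W_i^{-1}\|\le\kappa,\qquad \mathbb E\,a_v^2\le B^2,\qquad \mathbb E\,e^{a_v^2/B^2}\le\kappa .$$

After enlarging $B$, the last two bounds hold whenever the rows of the $W_i$ have bounded $\ell_1$ norm. They also hold for dense Gaussian weights (Theorem 7). The condition allows both vanishing and exploding gradients.

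**Theorem 1.** *Fix $B$. For every network satisfying Condition 1, Algorithm 1 recovers all $W_i$ and $U_i$ to within $\delta$ in operator norm, with probability at least $0.99$. Its numbers of examples and operations are polynomial in $n$, $L$, $\kappa$ and $\log(1/\delta)$. It uses the data only through averages of bounded statistics, each of which may carry an inverse-polynomial error.*

We count exact operations on real numbers, including elementary functions. Since $\delta$ may be exponentially small in $L$ at polynomial cost, the learned network also predicts $y$ with arbitrarily small mean squared error.

To see the difficulty, suppose that we estimate the top layer, invert it and continue. Polynomially many examples give inverse-polynomial accuracy, and each inversion multiplies the error. In general, nothing is left after logarithmically many layers.

We therefore keep correcting the upper layers from the errors that they cause further down. This resembles the gradual lengthening of the time window in chaotic data assimilation (Pires et al., 1996) and backward feature correction (Allen-Zhu and Li, 2023). Here, no intermediate state is observed, and the corrections must reach exponential precision.

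### 3.2 Target errors rarely cancel

Perturbing each ideal row $q_v^*$ by a vector $\xi_v$ changes the target of neuron $u$, to first order, by

$$R_u(\xi)=\sum_vJ(u,v)\,\xi_v\cdot z_v .$$

**Lemma 2.** *Fix $\xi$ and $t\in(0,1)$. Each of the following fails with probability at most $P^Ct^{1/10}$ over the example.*

- *(a) $|J(u,w)|\ge t\,|J(u,v)|\,|J(v,w)|$, for given $u<v<w$.*
- *(b) $|R_u(\xi)|\ge t\,|J(u,v)|\,|R_v(\xi)|$, for given $u<v$.*
- *(c) $|R_v(\xi)|\ge t\,\|\xi_v\|$, for given $v$.*

The Jacobians may be exponentially large or small, yet the lemma loses only a polynomial factor. It uses the randomness of a single activation, which is why the weights need not be generic.

### 3.3 Targets can certify their own accuracy

The algorithm maintains radii $\rho_v>0$. They are *valid* if $\|q_v-q_v^*\|\le\rho_v$ for all $v$. On each example they give computable error bars $\sigma=|\hat J|\rho$. In the spirit of Li et al. (2008), we use only the examples whose error bars are small.

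**Definition 1.** An example is *trusted* at level $i$ and scale $r$ if its targets are defined down to layer $i$ and:

1. $1-\hat h_v^2\ge1/K$ above layer $i$, and $\|x_k\|\le K$ for $k\ge i+2$;
2. $\sigma_v\le\varepsilon$ in layers $i+1,\dots,L-1$, and $\sigma_u\le r$ in layer $i$;
3. $|\hat J|\sigma\le K\sigma$ in layers $i,\dots,L-1$.

We call this event $\mathcal T$. Omitting the requirements on layer $i$ gives the event $\mathcal T^\circ$.

Both events are determined by $a_{i+1},\dots,a_L$, because these determine $y$ and $x_{i+2},\dots,x_L$. This will keep the selection of examples from biasing our measurements.

**Lemma 3.** *Let $\|q'_v-q_v\|\le\rho_v$ for all $v$, and mark quantities computed from $Q'$ by a prime. If an example is trusted for $Q$, then its targets for $Q'$ are defined down to layer $i$. In layers $i,\dots,L-1$ we have*

$$\hat h'_u-\hat h_u=\sum_v\hat J(u,v)(q'_v-q_v)\cdot\hat z_v+O^*(\varepsilon\sigma_u),\qquad \|\hat z'_u-\hat z_u\|\lesssim\varepsilon,\qquad |\hat J'-\hat J|\,\sigma\lesssim\varepsilon\sigma .$$

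*On $\mathcal T^\circ$ the same holds above layer $i$, and $\|\hat z'_i-\hat z_i\|\lesssim\varepsilon$.*

### 3.4 Target errors can be measured without the true activations

Fix $u=(i,j)$ with $i\ge1$, and let $\mathcal F_u$ be the $\sigma$-field of all pre-activations except $a_u$. Given $\mathcal F_u$, the error $\Delta_u=\hat h_u-h_u$ is an affine function of $h_u$, however complicated the upper layers are.

Put $b=U_i^{-1}e_j$ and $b^+=U_{i+1}^{-1}W_{i+1}e_j$. From estimates $\hat b,\hat b^+$ of these vectors, define

$$\omega_u=\exp\Big(\frac{(\hat b\cdot x_i)^2}{2\|\hat b\|^2}-\hat h_u\,\hat b^+\!\cdot x_{i+1}-\frac{\hat h_u^2\|\hat b^+\|^2}{2}\Big),\qquad \Psi_u=\omega_u\psi(\hat h_u),\qquad \Omega_u=\omega_u\chi(\hat h_u). \tag{3}$$

The estimates and the two fixed smooth functions $\psi,\chi$ are specified in SM A.3.

If all estimates are exact, $\omega_u$ turns the conditional law of $a_u$ into a multiple $\gamma_u>0$ of Lebesgue measure. A target error then appears as a deviation from a known density. This combines single-site conditioning (Besag, 1975) with inverse-density weighting (Lewbel, 2000).

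For affine functions of $h_u$, put $\langle f,f'\rangle=\frac12\big(f(1)f'(1)+f(-1)f'(-1)\big)$. Note that $f(h_u)^2\le2\langle f,f\rangle$.

**Lemma 4.** *Let $\mathcal S$ be $\mathcal T$ or $\mathcal T^\circ$, with $\mathbb P(\mathcal S)\ge1-\sqrt\eta$, and let $\varepsilon\le d\le\eta^{1/8}$. Suppose that $\|Q_i-Q_i^*\|\le d$, and that $|\Delta_u|\le d$ on $\mathcal S$ throughout layer $i$. Let $f,f'$ be affine in $h_u$, with $\mathcal F_u$-measurable coefficients bounded by $1$. Then*

$$\mathbb E[1_{\mathcal S}\Psi_uf]=\mathbb E[1_{\mathcal S}\gamma_u\langle\Delta_u,f\rangle]+O(\mathrm{poly}\cdot d^2),$$

$$\mathbb E[1_{\mathcal S}\Omega_uff']=\mathbb E[1_{\mathcal S}\gamma_u\langle f,f'\rangle]+O(\mathrm{poly}\cdot d).$$

*Moreover, $\mathbb E[1_{\mathcal S}(|\Psi_u|+|\Omega_u|)^{1+c}]\le\mathrm{poly}$.*

In layer $0$ the error is observed directly. There we put $\Psi_u=\Delta_u$, $\Omega_u=\gamma_u=1$ and $\langle f,f'\rangle=ff'$, so that both identities are exact.

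### 3.5 Deep targets correct the layers above them

**Algorithm 1.** Estimate every expectation on fresh examples, to entrywise accuracy $\varepsilon^3$. For $i=L-1,\dots,0$:

1. **Start.** If $i\ge1$, compute a rough $Q_i$ from moments of $\hat z_i$ and $x_i$ (SM A.4). If $i=0$, set $Q_0=0$.

2. **Local fit.** Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times, simultaneously for all $u$ in layer $i$:
$$q_u\leftarrow q_u-\mathbb E[1_{\mathcal T^\circ}\Omega_u\hat z_i\hat z_i^T]^{-1}\,\mathbb E[1_{\mathcal T^\circ}\Psi_u\hat z_i].$$
Then set $\rho_u=\varepsilon^{0.9}$ in layer $i$, and $r=\varepsilon^{0.8}$.

3. **Refinement.** Repeat the following round until $r\le\varepsilon$ if $i\ge1$, or until $r\le\delta B^{-L}P^{-C}$ if $i=0$.
   - For $u$ in layer $i$, form $\phi_u=r^{-1}\big(\rho_v\hat J(u,v)\hat z_v\big)_v$, with $v$ ranging over layers $i,\dots,L-1$.
   - Compute $H=\sum_u\mathbb E[1_{\mathcal T}\Omega_u\phi_u\phi_u^T]$, $\ \beta=r^{-1}\sum_u\mathbb E[1_{\mathcal T}\Psi_u\phi_u]$ and $\theta=(H+\sqrt\varepsilon I)^{-1}\beta$.
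   - Let $\mathcal A_v$ be the event that $\mathcal T$ holds and $|\hat J(u,v)|\rho_v\ge r/(16p)$ for some $u$ in layer $i$. Call $v$ *active* if the estimate of $\mathbb P(\mathcal A_v)$ exceeds $3\eta/2$.
   - For active $v$, set $q_v\leftarrow q_v-\rho_v\theta_v$ and then $\rho_v\leftarrow\rho_v/4$. Halve $r$.

Finally, read off the forward weights from the formula for $Q_i^*$.

Each round is a damped GN step on the feedback path. A row is corrected only when its error could be visible in the deepest targets.

For the analysis, let $\mathcal G$ be the event that $1-h_v^2\ge2/K$ in layers $1,\dots,L$, that $\|x_k\|\le K$ for all $k$, and that the matrix product $|J|\,|J|$ is at most $\frac K2|J|$. By Condition 1, Lemma 2(a) and a union bound, we can fix $C_2$ so that $\mathbb P(\mathcal G)\ge1-\eta$.

Let $\mathcal G(i,r)$ be the part of $\mathcal G$ on which $|J|\rho\le\varepsilon/2$ above layer $i$ and $|J|\rho\le r/2$ in layer $i$. The algorithm is *on track at $(i,r)$* if its radii are valid and $\mathbb P(\mathcal G(i,r))\ge1-\sqrt\eta$.

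**Lemma 5.** *Suppose that $i=L-1$, or that the algorithm is on track at $(i+1,r)$ with $r\le\varepsilon$. With probability at least $1-1/(2P)$, steps 1 and 2 give valid radii for layer $i$. Moreover, $\mathcal G(i,\varepsilon^{0.8})$ contains $\mathcal G(i+1,r)$, or $\mathcal G$ if $i=L-1$.*

**Lemma 6.** *Suppose that a refinement round starts on track at $(i,r)$. Then the new radii are valid, and the new event $\mathcal G(i,r/2)$ has probability at least $\mathbb P(\mathcal G(i,r))-2p\eta$.*

Precision thus improves geometrically, while the fraction of lost examples grows only additively. This gives Theorem 1.

### 3.6 BP and GN targets need exponential resources

**Condition 2 (Label-linear learners).** The learner knows the input distribution and makes $N$ adaptive queries $\varphi$ with $\mathbb E\|\varphi(x)\|^2\le1$. For each, it receives $\mathbb E[\varphi(x)\cdot y]$ plus independent $\mathcal N(0,\nu^2)$ noise. It then outputs any predictor $\hat f$.

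With the squared loss, each coordinate of the population gradient is a multiple of such a query plus a label-free term, for any student architecture. The same holds for every update that is linear in the output error. This covers GN optimization, feedback alignment and the GN target method of Meulemans et al. (2020).

Take $U_i=I$, and let the $W_i$ have independent $\mathcal N(0,g^2/n)$ entries. Let $q_*$ solve $q_*=\mathbb E\tanh^2G$ with $G\sim\mathcal N(0,g^2q_*+1)$. The network is *chaotic* if $g^2\,\mathbb E\operatorname{sech}^4G>1$ (Molgedey et al., 1992; Poole et al., 2016). This holds for all large $g$, because $G$ has variance at most $g^2+1$.

**Theorem 7.** *Fix a chaotic gain $g$. There are $c,C>0$, depending only on $g$, such that the following hold for $C\le L\le n$.*

- *(a) With probability at least $1-C/n$, Condition 1 holds with $B=C$ and $\kappa=n^4$.*
- *(b) Every label-linear learner, even one that is given $W_3,\dots,W_L$, satisfies*
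$$\tfrac1n\,\mathbb E\|\hat f(x)-y\|^2\ \ge\ c-C\sqrt{nN}\,e^{-cL}/\nu ,$$
*where the expectation includes the teacher.*

For $L=n$, TP learns the teacher from polynomially many averages with inverse-polynomial noise. BP and GN targets keep a constant error per output unless $N$ or $1/\nu$ is exponential in $n$. The proof adapts the decorrelation argument of Das et al. (2019) and the comparison with an uninformed learner of Abbe and Sandon (2020).

## 4 Discussion

Our results confirm the original motivation for TP in a standard architecture. They also locate its advantage. Infinitesimal targets are linear in the label and fall under the same lower bound as gradients. Finite targets, obtained by passing the label through nonlinear inverses, can reach every layer.

The guarantee has limits. It needs a full-dimensional Gaussian input at every layer, and its polynomial has a large degree that depends on $B$. It assumes noiseless labels, since inversion amplifies label errors as it does weight errors. It concerns Algorithm 1 and does not establish convergence of difference target propagation. The lower bound concerns noisy averaged gradients. Some restriction of this kind is needed, since single-example SGD on a purpose-built network can emulate efficient learning algorithms in general (Abbe and Sandon, 2020).

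Finally, steps 1 and 2 fit one layer at a time, but the trust test and the refinement use Jacobians across many layers. Whether a biologically plausible rule can replace them remains open.

## References

- Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.
- Allen-Zhu, Z. and Li, Y. (2023). Backward feature correction: how deep learning performs deep (hierarchical) learning. *COLT*.
- Arora, S., Bhaskara, A., Ge, R. and Ma, T. (2014). Provable bounds for learning some deep representations. *ICML*.
- Bengio, Y. (2014). How auto-encoders could provide credit assignment in deep networks via target propagation. arXiv:1407.7906.
- Bengio, Y. (2020). Deriving differential target propagation from iterating approximate inverses. arXiv:2007.15139.
- Bengio, Y., Simard, P. and Frasconi, P. (1994). Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*.
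- Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*.
- Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*
- Castiglione, G., Buckley, C. and Simpson, I. (2026). Trust your targets: is target propagation block-diagonal Gauss-Newton? arXiv:2610.26283.
- Chen, S., Klivans, A. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *FOCS*.
- Daniely, A. (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.
- Daniely, A., Srebro, N. and Vardi, G. (2023). Most neural networks are almost learnable. arXiv:2305.16508.
- Das, A., Gollapudi, S., Kumar, R. and Panigrahy, R. (2019). On the learnability of deep random networks. arXiv:1904.03866.
- Ernoult, M. et al. (2022). Towards scaling difference target propagation by learning backprop targets. *ICML*.
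- Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.
- Janzamin, M., Sedghi, H. and Anandkumar, A. (2015). Beating the perils of non-convexity. arXiv:1506.08473.
- LeCun, Y. (1986). Learning process in an asymmetric threshold network. *Disordered Systems and Biological Organization*.
- Lee, D.-H., Zhang, S., Fischer, A. and Bengio, Y. (2015). Difference target propagation. *ECML PKDD*.
- Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics*.
- Li, L., Littman, M. and Walsh, T. (2008). Knows what it knows: a framework for self-aware learning. *ICML*.
- Manchev, N. and Spratling, M. (2020). Target propagation in recurrent neural networks. *JMLR*.
- Meulemans, A., Carzaniga, F., Suykens, J., Sacramento, J. and Grewe, B. (2020). A theoretical framework for target propagation. *NeurIPS*.
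- Molgedey, L., Schuchhardt, J. and Schuster, H. (1992). Suppressing chaos in neural networks by noise. *Phys. Rev. Lett.*
- Oymak, S. (2019). Stochastic gradient descent learns state equations with nonlinear activations. *COLT*.
- Pires, C., Vautard, R. and Talagrand, O. (1996). On extending the limits of variational assimilation in nonlinear chaotic systems. *Tellus A*.
- Poole, B. et al. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Ren, Y., Dandi, Y., Krzakala, F. and Lee, J. (2026). Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Roulet, V. and Harchaoui, Z. (2021). Target propagation via regularized inversion. arXiv:2112.01453.

# Supplementary Material

## A Proofs of the theoretical results

### A.1 Proofs for section 3.2

**One neuron given the others.** We use the pre-activations as coordinates. They determine the inputs through (1), by a triangular map with constant Jacobian determinant. Their joint density is therefore proportional to $\exp(-\sum_k\|x_k\|^2/2)$.

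Fix $u=(i,j)$ with $1\le i\le L$. Only two inputs depend on $a_u$:

$$x_i=x^\circ+b\,a_u,\qquad x_{i+1}=x^+-b^+h_u ,$$

where $x^\circ,x^+$ are $\mathcal F_u$-measurable. For $i=L$, put $b^+=x^+=x_{L+1}=0$. We have $B^{-1}\le\|b\|\le B$ and $\|b^+\|\le B^2$. The conditional density of $a_u$ is

$$\gamma_u\exp\Big(-\frac{(b\cdot x_i)^2}{2\|b\|^2}+h_u\,b^+\!\cdot x^+-\frac{h_u^2\|b^+\|^2}{2}\Big), \tag{S1}$$

and this defines the normalizer $\gamma_u$.

The first term is a Gaussian exponent in $a_u$, with variance $\|b\|^{-2}$ and $\mathcal F_u$-measurable mean $m=a_u-b\cdot x_i/\|b\|^2$. The other terms are bounded by $C+|b^+\cdot x^+|$. Hence

$$|\log\gamma_u|\le C+|b^+\!\cdot x^+|\le C'+|b^+\!\cdot x_{i+1}| . \tag{S2}$$

Since $da_u/dh_u\le e^{2|a_u|}$, the conditional density of $h_u$ is at most $C\exp(2|b^+\cdot x^+|+2|m|)$. By Condition 1 and Hölder's inequality, this bound has expectation at most $C\kappa$.

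**Small values.** We use two classical facts.

- A polynomial of degree at most three with supremum norm $1$ on $[-1,1]$ has modulus at most $t$ on a subset of length at most $Ct^{1/3}$ (Remez's inequality).
- If $|f^{(k)}|\ge1$ on an interval, then $|f|\le t$ on a subset of length at most $C_kt^{1/k}$ (the sublevel estimate; Carbery et al., 1999).

Let $\mathcal V$ be the space of functions $F(h)=\text{cubic}+\alpha(1-h^2)\operatorname{artanh}h$ on $[-1,1]$. The function

$$(1-h^2)\operatorname{artanh}h=h-\sum_{k\ge1}\frac{2h^{2k+1}}{4k^2-1}$$

is bounded by $1$, vanishes at $\pm1$ and has fifth derivative at most $-16$.

If $\|F\|_\infty=1$, then $\{|F|\le t\}$ has length at most $Ct^{1/10}$. For $|\alpha|\ge\sqrt t$, this follows from the sublevel estimate with $k=5$. Otherwise it follows from Remez's inequality for the cubic part, which is at most $2\sqrt t$ on this set. With the density bound, every $F\in\mathcal V$ with $\mathcal F_u$-measurable coefficients therefore satisfies

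$$\mathbb P\big(|F(h_u)|<t\|F\|_\infty\big)\le C\kappa\,t^{1/10}. \tag{S3}$$

**Proof of Lemma 2.** Let $v$ lie in layer $k$. Eliminating $x_{k+1}$ with (1) gives

$$\xi_v\cdot z_v=g_v\cdot h_k+g'_v\cdot a_{k+1},\qquad \|(g_v,g'_v)\|\ge\|\xi_v\|/(C\kappa),$$

with deterministic $g_v,g'_v$, and $g_v=0$ if $k=0$.

(b) By the chain rule,

$$R_u=\sum_{v'\text{ in layer }k}J(u,v')R_{v'}+\sum_{v'\text{ below layer }k}J(u,v')\,\xi_{v'}\cdot z_{v'} .$$

Condition on $\mathcal F_v$ and vary $h=h_v$. Then $J(u,v)=\alpha_0/(1-h^2)$ for a constant $\alpha_0$, and the other Jacobian entries displayed are constant. Each $R_{v'}$ in the first sum is affine in $h$. The second sum is affine in $a_v=\operatorname{artanh}h$.

Hence $F(h)=(1-h^2)R_u$ belongs to $\mathcal V$, and $F(\pm1)=\alpha_0R_v(\pm1)$. As $R_v$ is affine, $\|F\|_\infty\ge|\alpha_0R_v(h)|$ for every $h$. Apply (S3) and divide by $1-h^2$.

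(a) Repeat this argument for $J(u,w)=\sum_{v'}J(u,v')J(v',w)$, summed over layer $k$. The factors $J(v',w)$ do not depend on $h_v$.

(c) Take the entry of $(g_v,g_v')$ of largest modulus, which is at least $\|\xi_v\|/(C\kappa\sqrt n)$. If it belongs to $g_v$, then $R_v$ is affine in the corresponding activation, with this slope. If it belongs to $g'_v$, let $w$ be the corresponding neuron of layer $k+1$. As in (b), $(1-h_w^2)R_v\in\mathcal V$, and its coefficient $\alpha$ is the chosen entry. All norms on $\mathcal V$ are equivalent, so (S3) gives the claim in both cases. ∎

### A.2 Proofs for section 3.3

**Proof of Lemma 3.** Let $A$ be the one-step Jacobian: $A(u,v)=q_{uv}/(1-\hat h_v^2)$ when $v$ lies one layer above $u$, where $q_{uv}$ is the weight on $\operatorname{artanh}\hat h_v$. Then $\hat J=(I-A)^{-1}$ and $\hat JA=\hat J-I$.

Put $D=\hat h'-\hat h$, which vanishes in layer $L$. Define $\tilde D$ above layer $i$ by

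$$\operatorname{artanh}\hat h'_v-\operatorname{artanh}\hat h_v=\frac{D_v+\tilde D_v}{1-\hat h_v^2}.$$

If $|D_v|\le1/(4K)$, the left side is defined and $|\tilde D_v|\lesssim D_v^2$. Subtracting the two recursions (2) gives the exact identity

$$D_u=\sum_v\hat J(u,v)(q'_v-q_v)\cdot\hat z'_v+\sum_{v>u}\hat J(u,v)\tilde D_v . \tag{S4}$$

By requirement 1, the $\|\hat z_k\|$ with $k>i$ have a common bound $Z$ with $1\le Z\lesssim1$. We show by downward induction that $|D_v|\le2Z\sigma_v$ above layer $i$.

Assume this for all $v>u$. Then $\|\hat z'_v-\hat z_v\|\lesssim\varepsilon$ in the layer of $u$ and above, and $|\tilde D_v|\lesssim\varepsilon\sigma_v$ for $v>u$. Replacing $\hat z'$ by $\hat z$ in (S4) costs $O^*(\varepsilon\sigma_u)$. The second sum is also $O^*(\varepsilon\sigma_u)$, by requirement 3. This proves the expansion at $u$, including when $u$ is in layer $i$. Above layer $i$ the main term is at most $Z\sigma_u$, which closes the induction.

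For the Jacobians, use the submultiplicative norm $\|M\|_\sigma=\max_u(|M|\sigma)_u/\sigma_u$. Requirement 3 says that $\|\hat J\|_\sigma\le K$. Write $A'-A=A\Lambda+A''$, where $\Lambda$ is diagonal with entries $O^*(\varepsilon)$ and

$$A''(u,v)=\frac{q'_{uv}-q_{uv}}{1-\hat h_v'^2}.$$

Then $|A''|\sigma\lesssim\varepsilon\rho$. Hence $\hat J(A'-A)=(\hat J-I)\Lambda+\hat JA''$ has norm $O^*(\varepsilon)$. The identity $\hat J'=(I-\hat J(A'-A))^{-1}\hat J$ now gives $\|\hat J'-\hat J\|_\sigma\lesssim\varepsilon$.

On $\mathcal T^\circ$, stop the argument at layer $i+1$. ∎

We record two consequences for valid radii.

First, take $Q'=Q^*$. On trusted examples, $\|a_{i+1}\|\le C\sqrt n\log K$. Equation (1) then bounds $x_{i+1}$, so $\|\hat z_i\|\le\mathrm{poly}$.

Second, apply the lemma with $Q^*$ as the base point, on the event $\mathcal G(i,r)$. Since $\rho\le|J|\rho$, it gives $|\hat J|\rho=(1+O^*(\varepsilon))|J|\rho$. The factors $2$ in the definition of $\mathcal G(i,r)$ absorb all perturbations, so

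$$\mathcal G(i,r)\subseteq\mathcal T . \tag{S5}$$

In the same way, $\mathcal T^\circ$ at level $i$ contains $\mathcal G(i+1,r)$ if $r\le\varepsilon$, and contains $\mathcal G$ if $i=L-1$.

### A.3 Proofs and extra information for section 3.4

**The functions $\psi$ and $\chi$.** Write $a=\operatorname{artanh}h$, so that $da=dh/(1-h^2)$. Let

$$\mathcal W=\operatorname{span}\{1,\,h,\,h^2,\,h^3,\,a,\,ah,\,a^2,\,a^2h\}.$$

Choose smooth $\psi,\chi$ supported in $(-\frac12,\frac12)$ such that

$$\int\psi F\,da=0\ \ (F\in\mathcal W),\qquad \int\frac{\psi}{1-h^2}\,da=0,\qquad \int\frac{\psi h}{1-h^2}\,da=-\frac12 ,$$

$$\int\chi\,da=\int\chi h^2\,da=1,\qquad \int\chi h\,da=0 .$$

These conditions are consistent. Every nonzero combination of $1/(1-h^2)$ and $h/(1-h^2)$ has a pole at $1$ or $-1$, while functions in $\mathcal W$ grow at most like a squared logarithm. By analyticity, they cannot agree on an interval.

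For a quadratic $F=F_0+F_1h+F_2h^2$, integration by parts gives

$$\int\psi'F\,da=-\int\psi\Big(F'+\frac{2hF}{1-h^2}\Big)da=F_0+F_2=\int\chi F\,da . \tag{S6}$$

Here we used that $2hF$ equals $2(F_0+F_2)h+2F_1$ plus an affine multiple of $1-h^2$. If $F$ is a product of two affine functions, $F_0+F_2$ is their pairing $\langle\cdot,\cdot\rangle$.

**The estimates $\hat b^+$ and $\hat b$.** Let $\hat b^+$ be column $j$ of minus the inverse of the right block of $Q_i$. Under the assumptions of Lemma 4, $\|\hat b^+-b^+\|\le Cd$.

The event $\mathcal S$ is $\mathcal F_u$-measurable. Integration by parts in (S1) thus gives the exact linear system

$$\mathbb E[1_{\mathcal S}\,h_ix_i^T]\;b=\mathbb E\big[1_{\mathcal S}(1-h_u^2)\big(e_j+(b^+\!\cdot x_{i+1})h_i\big)\big].$$

Let $\hat b$ solve this system with $\hat h_i,\hat b^+$ in place of $h_i,b^+$.

By Stein's lemma, $\mathbb E[h_ix_i^T]=\operatorname{diag}(\mathbb E\operatorname{sech}^2a_i)\,U_i$. Its inverse has norm at most $C$, since $\mathbb Ea_v^2\le B^2$. Inserting $1_{\mathcal S}$ changes this matrix by at most $\mathrm{poly}\cdot\eta^{1/4}$. The system is therefore well conditioned, and $\|\hat b-b\|\le\mathrm{poly}\cdot d$.

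**Proof of Lemma 4.** Condition on $\mathcal F_u$ and work on $\mathcal S$. The product of $\omega_u$ and the density (S1) is $\gamma_ue^{S}$, where $S$ is a linear combination of $1,a,a^2,h,h^2$. Substituting $x_{i+1}=x^+-b^+h$ shows that $S=0$ when $\hat h_u=h_u$, $\hat b=b$ and $\hat b^+=b^+$. Its coefficients are therefore $O(d'X)$, where

$$d'=\mathrm{poly}\cdot d,\qquad X=1+\|x^\circ\|^2+\|x^+\|^2 .$$

Put $Y=\gamma_uX^2e^{Cd'X}$. We have $X\le C(1+\|x_i\|^2+\|x_{i+1}\|^2+a_u^2)$, and $nd'$ is small. So (S2) and Condition 1 give $\mathbb EY^2\le\mathrm{poly}$.

The integrands below vanish unless $|a|\le1$. A Taylor expansion gives

$$\mathbb E[\Psi_uf\mid\mathcal F_u]=\gamma_u\int\psi(h+\Delta_u)\,e^{S}f\,da=\gamma_u\int\big(\psi\,(1+S)+\psi'\Delta_u\big)f\,da+O(d'^2Y).$$

The first term integrates to zero, since $(1+S)f\in\mathcal W$. By (S6), the second contributes $\gamma_u\langle\Delta_u,f\rangle$. Likewise,

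$$\mathbb E[\Omega_uff'\mid\mathcal F_u]=\gamma_u\langle f,f'\rangle+O(d'Y).$$

Taking expectations proves both identities.

For the moment bound, note that $\mathbb E[\,|\Psi_u|+|\Omega_u|\mid\mathcal F_u]\le CY$. Also, $|\Psi_u|+|\Omega_u|$ is at most the $\mathcal F_u$-measurable variable

$$Y'=C\exp\big((\hat b\cdot x^\circ)^2/\|\hat b\|^2+|\hat b^+\!\cdot x^+|\big).$$

Here $|\hat b\cdot x^\circ|/\|\hat b\|$ is at most $B|a_u|$ plus the modulus of a standard Gaussian. Thus $\mathbb E\,Y'^{2c}\le\mathrm{poly}$ for small $c$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.4 Proofs and extra information for sections 3.1 and 3.5

We first assume that all averages have the required accuracy. Probabilities of events refer to a fresh example.

**The starting point.** We combine Stein's lemma, as in Janzamin et al. (2015), with the diagonalization of reweighted moments, as in Goyal et al. (2014). Let $i\ge1$, and suppose for now that $a_{i+1}$ is known exactly. Write $W=W_{i+1}$. Then $U_{i+1}=\mathbb E[a_{i+1}x_{i+1}^T]$, which gives

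$$\zeta:=a_{i+1}-U_{i+1}x_{i+1}=Wh_i .$$

Let $\mathbb E_\tau$ denote expectation with the weight $e^{\tau\cdot x_i-\|\tau\|^2/2}$, which shifts $x_i$ by $\tau$. Put $t=U_i\tau$ and $s_j(t_j)=\mathbb E\operatorname{sech}^2(a_{i,j}+t_j)$. Define

$$M_1(\tau)=\mathbb E_\tau[\zeta(x_i-\tau)^T],\qquad M_2(\tau)=\mathbb E_\tau[\zeta\zeta^T].$$

Stein's lemma and $\tanh^2=1-\operatorname{sech}^2$ give

$$M_1(\tau)=W\operatorname{diag}(s_j(t_j))\,U_i,\qquad \big(W^{-1}M_2(\tau)W^{-T}\big)_{jj}=1-s_j(t_j).$$

The eigenvectors of $M_1(\tau)M_1(0)^{-1}$ are thus the columns of $W$, with eigenvalues $\mu_j=s_j(t_j)/s_j(0)$. Let $V$ hold the unit eigenvectors, and put $m_j(\tau)=(V^{-1}M_2(\tau)V^{-T})_{jj}$. Then

$$\|We_j\|^2=\frac{m_j(\tau)-\mu_jm_j(0)}{1-\mu_j}.$$

This determines $W$ up to a signed permutation of its columns, provided that $1,\mu_1,\dots,\mu_n$ are distinct. We relabel layer $i$ of the teacher accordingly and obtain $Q_i^*$. Relabelling affects neither Condition 1 nor the events $\mathcal G$.

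A random $\tau$ separates these numbers, as we now show. The functions $s_j$ are analytic and uniformly bounded on the strip $|\operatorname{Im}t|<1$. Since $\mathbb Ea_v^2\le B^2$, they satisfy $s_j(0)\ge c$ and tend to zero at infinity, uniformly over all admissible networks. No locally uniform limit of such functions is constant. By Montel's theorem, there are therefore $k_0$ and $c$, depending only on $B$, with

$$\max_{1\le k\le k_0}|s_j^{(k)}(0)|\ge c .$$

By Cauchy's estimates, the maximizing derivative has modulus at least $c/2$ on a fixed interval around $0$.

Draw $\tau\sim\mathcal N(0,P^{-C}I)$. Except with probability $1/(4P)$, we have $\|\tau\|\le1$ and all $t_j$ lie in this interval. Given the other coordinates, $t_j$ has density at most $\mathrm{poly}$. The sublevel estimate and a union bound show that $1,\mu_1,\dots,\mu_n$ are separated by $1/\mathrm{poly}$, with total failure probability at most $1/(2P)$.

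The matrices $W$ and $M_1(0)$ have polynomially bounded inverses. Standard perturbation theory for simple eigenvalues then shows that the procedure amplifies small errors in the moments by at most $\mathrm{poly}$.

Step 1 runs this procedure with $\operatorname{artanh}\hat h_{i+1}$ in place of $a_{i+1}$, and with $1_{\mathcal T^\circ}$ inserted in every expectation.

**Proof of Lemma 5.** By A.2, $\mathbb P(\mathcal T^\circ)\ge1-\sqrt\eta$. On $\mathcal T^\circ$ we have $\|\hat z_i-z_i\|\lesssim\varepsilon$ and $\|\hat z_i\|\le\mathrm{poly}$. For $i\ge1$, the Cauchy–Schwarz inequality bounds the errors of the moments in step 1 by $\mathrm{poly}\cdot\eta^{1/4}$. So step 1 gives $\|Q_i-Q_i^*\|\le\mathrm{poly}\cdot\eta^{1/4}$.

In step 2,

$$\Delta_u=(q_u-q_u^*)\cdot\hat z_i+O^*(\varepsilon).$$

Lemma 4 therefore applies with $d=\mathrm{poly}\cdot\|Q_i-Q_i^*\|+O^*(\varepsilon)$. Put $H_u=\mathbb E[1_{\mathcal T^\circ}\gamma_u\langle\hat z_i,\hat z_i^T\rangle]$. The matrix in the update is $H_u+O(\mathrm{poly}\cdot d)$, and the vector is

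$$H_u(q_u-q_u^*)+O(\mathrm{poly}\cdot d^2)+O^*(\varepsilon).$$

Take a unit vector $\xi_u$ and set all other $\xi_v$ to zero. By Lemma 2(c) and (S2), the event that $\mathcal T^\circ$ holds, $|\xi_u\cdot\hat z_i|\ge1/\mathrm{poly}$ and $\gamma_u\ge c$ has probability at least $1/2$. Hence $H_u\succeq I/\mathrm{poly}$.

One update thus changes $\|Q_i-Q_i^*\|$ to at most

$$\mathrm{poly}\cdot d^2+O^*(\varepsilon)\le\tfrac12\|Q_i-Q_i^*\|+O^*(\varepsilon).$$

The final error is $O^*(\varepsilon)$, hence at most $\varepsilon^{0.9}$. For $i=0$ the identities are exact, and the first update already achieves this.

Finally, $J=I+AJ$, with $A$ the one-step Jacobian at $Q^*$. On $\mathcal G$ its entries are $O^*(1)$. On the previous good event, every $u$ in layer $i$ therefore has $(|J|\rho)_u\le\varepsilon^{0.9}+O^*(\varepsilon)\le\varepsilon^{0.8}/2$. ∎

**Proof of Lemma 6.** By (S5), $\mathbb P(\mathcal T)\ge1-\sqrt\eta$. Put $\theta_v^*=(q_v-q_v^*)/\rho_v$, so that $\|\theta^*_v\|\le1$.

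*The regression fits the target errors.* On $\mathcal T$ we have $\|\phi_u\|\lesssim1$, and Lemma 3 with $Q'=Q^*$ gives

$$\Delta_u=r\,\theta^*\!\cdot\phi_u+O^*(\varepsilon r).$$

For $i\ge1$, this holds for every value of $h_u$, since $\mathcal T$ does not constrain $a_i$. Also, $\phi_u$ is affine in $h_u$ given $\mathcal F_u$. Since $\rho_u\le\sigma_u\le r$ in layer $i$, Lemma 4 applies with $d\lesssim r$.

Define the positive semidefinite matrix $H_0=\sum_u\mathbb E[1_{\mathcal T}\gamma_u\langle\phi_u,\phi_u^T\rangle]$. As $r\le\varepsilon^{0.8}$, we obtain

$$\|H-H_0\|\lesssim\varepsilon^{0.8},\qquad \|\beta-H_0\theta^*\|\lesssim\varepsilon^{0.8}.$$

For $i=0$, the same bounds follow directly from the expansion of $\Delta_u$.

Put $\xi=\theta-\theta^*$. Then $(H+\sqrt\varepsilon I)\xi=\beta-H\theta^*-\sqrt\varepsilon\,\theta^*$ has norm $O^*(\sqrt\varepsilon)$. Moreover, $H+\sqrt\varepsilon I\succeq H_0+\frac12\sqrt\varepsilon I$. Hence $\|\xi\|\lesssim1$ and

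$$\sum_u\mathbb E[1_{\mathcal T}\gamma_u(\xi\cdot\phi_u)^2]\le2\,\xi^TH_0\xi\lesssim\sqrt\varepsilon . \tag{S7}$$

*Active rows are corrected.* Let $v$ be active, so that $\mathbb P(\mathcal A_v)\ge\eta$. Write $\rho\xi=(\rho_w\xi_w)_w$. By Lemma 3,

$$r\,\xi\cdot\phi_u=R_u(\rho\xi)+O^*(\varepsilon r)\quad\text{on }\mathcal T,$$

and on $\mathcal A_v$ some $u$ in layer $i$ has $|J(u,v)|\rho_v\ge r/(32p)$.

By Lemma 2(b,c) and (S2), outside an event of probability $\eta/2$, every $u$ in layer $i$ satisfies

$$|R_u(\rho\xi)|\gtrsim|J(u,v)|\,\rho_v\|\xi_v\|,\qquad \gamma_u\gtrsim1 .$$

If $v$ itself lies in layer $i$, only $u=v$ matters and part (c) suffices.

So with probability at least $\eta/2$, the example is trusted and some $u$ has $\gamma_u\gtrsim1$ and $\|\xi_v\|\lesssim|\xi\cdot\phi_u|+\varepsilon$. With (S7), this gives $\|\xi_v\|\lesssim\varepsilon^{1/4}$, and hence $\|\xi_v\|\le1/4$. The updated row has error $\rho_v\|\xi_v\|\le\rho_v/4$, so its new radius is valid. Inactive rows and radii are unchanged.

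*Few examples are lost.* Each inactive $v$ has $\mathbb P(\mathcal A_v)\le2\eta$. Remove these events from $\mathcal G(i,r)$, at a cost of at most $2p\eta$. On what remains, consider $u$ in layer $i$.

The inactive rows contribute at most $r/16+O^*(\varepsilon r)\le r/8$ to $(|J|\rho)_u$. The active rows, with their new radii, contribute at most $r/8$. The total is at most $r/4$, as $\mathcal G(i,r/2)$ requires. Above layer $i$, the bounds persist because no radius has grown. ∎

**Proof of Theorem 1.** The total number of refinement rounds is

$$\ell=O\big(L\log(1/\varepsilon)+\log(P/\delta)\big)\le\mathrm{poly}.$$

Hence $\eta+2p\eta\ell\le\sqrt\eta$. By induction with Lemmas 5 and 6, the algorithm stays on track, except with probability $L/(2P)\le1/200$.

At the end, take any example in $\mathcal G(0,r)$. The block of $J$ from layer $k$ to layer $0$ is the inverse of $\partial h_k/\partial x_1$, and $\|\partial h_k/\partial x_1\|\le B^L$. Each column of this block therefore has norm at least $B^{-L}$. Since $|J(u,v)|\rho_v\le r$ for all $u$ in layer $0$, we get $\rho_v\le\sqrt nB^Lr$ for every $v$. Reading off the forward weights amplifies this error by at most $P^C$, so the stopping rule gives accuracy $\delta$.

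It remains to estimate the polynomially many expectations. Each statistic has an absolute moment of order $1+c$ bounded by a power of $P$. This is immediate for step 1, for $\hat b$ and for the events $\mathcal A_v$. For steps 2 and 3 with $i\ge1$, it follows from Lemma 4 and $r>\varepsilon$. For $i=0$ the statistics are polynomially bounded, since $|\Delta_u|/r\lesssim1$ on $\mathcal T$ however small $r$ is.

Truncation at a polynomial level therefore changes each mean by at most $\varepsilon^3/2$. By Hoeffding's inequality, polynomially many examples estimate all truncated means to within $\varepsilon^3/2$, except with probability $1/200$. All remaining computations are linear algebra in polynomial dimension. ∎

### A.5 Proofs for section 3.6

Constants in this section depend only on $g$.

**Proof of Theorem 7(a).** Standard Gaussian matrix bounds give $\mathbb P(\|W_i\|>3g)\le2e^{-n/2}$ and $\mathbb P(\|W_i^{-1}\|>t)\le Cn/t$.

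Given the previous layer, $a_v$ is a centred Gaussian of variance at most $g^2+1$. For large $B$, the mean of $e^{a_v^2/B^2}$ over weights and inputs is thus at most $2$. Markov's inequality and a union bound give the last requirement of Condition 1 with $\kappa=n^4$.

For the second moments, run the network on two independent inputs. If their activations in one layer have cosine similarity $s$, the next pre-activations have correlation at most $|s|\,g^2/(g^2+1)$ in modulus. Applying the odd function $\tanh$ to two centred jointly Gaussian variables does not increase the modulus of their correlation. By Hoeffding's inequality and induction, all these cosines are $O(n^{-1/3})$, except with probability $CLe^{-cn^{1/3}}$.

By Markov's inequality, outside a set of weights of probability $C/n$, every $\Sigma_i=\mathbb E_x[h_ih_i^T]$ satisfies

$$\|\Sigma_i\|_F^2=\mathbb E_{x,x'}(h_i\cdot h'_i)^2\le Cn^{4/3}.$$

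For a neuron of layer $i+1$ with weight row $w$, we have $\mathbb E_xa_v^2=1+w^T\Sigma_iw$, and $\operatorname{tr}\Sigma_i\le n$. Bernstein's inequality for Gaussian quadratic forms bounds this by $1+2g^2$, except with probability $Ce^{-cn^{1/3}}$. A union bound finishes the proof. ∎

**Proof of Theorem 7(b).** Condition on $W_3,\dots,W_L$. Let $f_W$ be the teacher with $W_2=W$, viewed in $L^2$ of the input distribution with inner product $(\cdot,\cdot)$. Let $\bar f=\mathbb E_Wf_W$, and let $\lambda$ be the norm of the covariance operator of $f_W$. We will show that

$$\mathbb E\lambda^2\le Cn^2e^{-cL},\qquad \mathbb E\|f_W-\bar f\|_{L^2}^2\ge cn . \tag{S8}$$

*Reduction to (S8).* Consider a null run, in which queries are answered from $\bar f$. Its output is conditionally independent of $W$, so its expected error is at least $\mathbb E\|f_W-\bar f\|^2_{L^2}$.

The Kullback–Leibler divergence of the null transcript from the true one is

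$$\frac1{2\nu^2}\sum_{k=1}^N\mathbb E_{\rm null}\,(\varphi_k,f_W-\bar f)^2 .$$

Its average over $W$ is at most $N\lambda/(2\nu^2)$. By Pinsker's inequality, the average total variation distance is at most $\sqrt{N\lambda}/(2\nu)$. Clipping $\hat f$ to $[-1,1]^n$ does not increase the error and bounds it by $4n$. So (S8) implies the claim.

*Four copies.* Let $f_1,\dots,f_4$ use independent copies of $W$, and put $k_{ab}=(f_a,f_b)$. Bounding $\lambda$ by the Hilbert–Schmidt norm gives

$$\mathbb E\lambda^2\le\mathbb E\,k_{12}^2-2\,\mathbb E\,k_{12}k_{13}+\mathbb E\,k_{12}k_{34}. \tag{S9}$$

Each expectation involves four runs of the network: two on an input $x$, and two on an independent input $x'$. Let $S_i$ be the $4\times4$ Gram matrix of their activations in layer $i$, divided by $n$. Each expectation equals $n^2\,\mathbb E[S_L(1,2)S_L(3,4)]$ for the corresponding four runs.

From layer $2$ onwards, $S_i$ follows the same Markov chain in all three cases:

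$$S_{i+1}=\hat\Phi_i(S_i)=\frac1n\sum_{j=1}^n\tanh(G_j)\tanh(G_j)^T,\qquad G_j=(g^2S_i+\Gamma)^{1/2}Z_{ij}.$$

The $Z_{ij}$ are independent standard Gaussian vectors, and $\Gamma$ is block diagonal with two all-ones $2\times2$ blocks. Put $\Phi=\mathbb E\hat\Phi_i$.

In all three cases, $S_2$ concentrates exponentially around the same deterministic matrix. This matrix has a common diagonal entry $q_2$, a within-pair entry $s_2\in(0,q_2)$, and zeros across pairs. The map $\Phi$ preserves this form, giving sequences $q_i$ and $s_i$.

*The mean map has an attracting fixed point.* The diagonal evolves by the increasing map $V(q)=\mathbb E\tanh^2G$, with $G\sim\mathcal N(0,g^2q+1)$. Since $a\operatorname{sech}^2a<\tanh a$ for $a>0$,

$$V'(q)<\frac{g^2V(q)}{g^2q+1}.$$

Thus $V'<1$ at every fixed point. As $V(0)>0$ and $V<1$, the fixed point $q_*$ is unique and $q_i\to q_*$.

At $q=q_*$, the within-pair entry evolves by $T(s)=\mathbb E[\tanh G\tanh G']$, where $G,G'$ have covariance $g^2s+1$. The Hermite expansion shows that $T$ is increasing and strictly convex on $[-g^{-2},q_*]$. Moreover, $T(0)>0$ and $T(q_*)=q_*$, and chaos means that $T'(q_*)>1$. So $T$ has a unique fixed point $s_*\in(0,q_*)$. It satisfies $T'(s_*)<1$ and attracts compact subsets of $[0,q_*)$ uniformly.

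The gap $q_i-s_i$ is positive. For large $i$ it grows whenever it is small, because $T'(q_*)>1$. It is therefore bounded away from zero. Since the one-step maps converge uniformly to $T$, we get $s_i\to s_*$.

Let $S_*$ be the limiting matrix. The derivative of $\Phi$ at $S_*$ is triangular, because each off-diagonal entry depends only on itself and on the diagonal. Its eigenvalues are $V'(q_*)$, $T'(s_*)$ and $T'(-g^{-2})$, all in $[0,1)$. Hence, in a suitable norm, $\Phi$ is a strict contraction of a small ball $\mathcal B$ around $S_*$.

*The three chains merge.* By Hoeffding's inequality, each chain is in $\mathcal B$ after a constant number of layers, except with probability $Ce^{-cn}$.

On $\mathcal B$, the matrix $g^2S+\Gamma$ is uniformly positive definite, since $s_*<q_*$. The first two derivatives of each summand of $\hat\Phi_i$ are thus bounded by $C(1+\|Z_{ij}\|^2)$. By Bernstein's inequality and a finite net, $\hat\Phi_i$ is as close to $\Phi$ in $C^1(\mathcal B)$ as we require, except with probability $Ce^{-cn}$. It is then also a contraction of $\mathcal B$ into itself, with a fixed factor below $1$.

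Couple the three chains through the same $Z_{ij}$. Their final states differ by at most $Ce^{-cL}$, except with probability $CLe^{-cn}$. Since $L\le n$, equation (S9) gives the first bound in (S8). The second follows from

$$\mathbb E\|f_W-\bar f\|_{L^2}^2=n\,\mathbb E[S_L(1,1)-S_L(1,2)]\ge n(q_*-s_*)/2 ,$$

which holds once $\mathcal B$ is small and $L\ge C$. ∎
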